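\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Stabilization Rates for Compactly Supported States of the Heat
Equation on a Half-Axis and in Circular Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

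\begin{document}
\maketitle

\begin{abstract}
We determine how fast a bounded Dirichlet boundary control can make a compactly
supported initial state of the equation $w_t=\Delta w$ decay as $t\to\infty$.
On a half-axis, a rate $e^{-\omega(t)}$ with non-decreasing $\omega\ge0$ is
attainable from a non-zero state iff $\int_1^\infty\omega(t)t^{-3/2}dt<\infty$.
It is then attained by an explicit time-invariant feedback. In a circular cone
of opening $\theta$ in $\R^n$, $n\ge2$, the rate $\exp(-t^\beta)$ is attainable
from every compactly supported state if $\beta<\beta_*(\theta)$, and from no
non-zero one if $\beta>\beta_*(\theta)$. Here $\beta_*=\infty$ for
$\theta\le\pi/2$, $\beta_*=1/2$ for $\pi\le\theta\le3\pi/2$, and
$\beta_*=\pi/(2\theta-\pi)$ for all other $\theta<2\pi$. For cones, the case
$\beta=\beta_*(\theta)$ is left open.

\medskip
\noindent\textsl{Key words:} heat equation, unbounded domain, stabilizability,
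boundary feedback, power moment problem, Phragm\'en--Lindel\"of principle.

\noindent\textsl{Mathematical Subject Classification 2020:} 93D15, 93B05, 35K05,
35B40.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be an unbounded domain. We deal with the control system
\begin{align}
&w_t=\Delta w,&& x\in\Omega,\ t>0,\label{eq}\\
&w=u,&& x\in\partial\Omega,\ t>0,\label{bc}\\
&w(\cdot,0)=w^0,&& x\in\Omega,\label{ic}
\end{align}
in which the control $u$ is bounded and the state $w^0\in L^2(\Omega)$ has
compact support in $\Omega$. Mostly, $\Omega$ is the half-axis $(0,+\infty)$ or
the circular cone
\[
\Omega_\theta=\{x\in\R^n\mid x_1>|x|\cos(\theta/2)\},\qquad
0<\theta<2\pi,\quad n\ge2.
\]

On a half-axis and in a half-space, null-controllability fails in a strong sense,
as Micu and Zuazua discovered \cite{MZ1,MZ2}; see also \cite{ESS,DE,KO}.
Fardigola and Khalina \cite{FK} studied the half-axis with $L^\infty$-controls on
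a finite time interval. They reduced reachability under a constraint $|u|\le L$
to a Markov power moment problem, which matches the moments of the control with
the odd moments of the end state. They also showed that every $L^2$-state can be
brought arbitrarily close to zero, whereas no non-zero state can be brought to
zero. For cones, the lack of null-controllable states has been studied as
backward uniqueness. It fails for $\theta<\pi/2$ by an example of Escauriaza
(see \cite{LS}). It was announced for $\theta\ge\pi/2$ in \cite{GM}, and it is
proved in \cite{LS,WW,Ru} for sufficiently wide cones, with lower order terms
allowed. For interior controls in $\R^n$, both null-controllability and
exponential stabilizability of all $L^2$-states are equivalent to thickness of
the control set \cite{EV,WWZZ,HWW,AM}. The complement of a cone is never thick.

These results leave open what the control \emph{can} achieve: if a state cannot
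be brought to zero, how fast can it be made to tend to zero? Vanishing of finitely
many moments improves the power of $t$ in the decay of a heat flow \cite{DZ}, and
a force cancelling the leading term is used for the Navier--Stokes equations in
\cite{BO}. We are not aware of earlier work on the best possible rate for
\eqref{eq}--\eqref{ic}.

The present paper answers this question. On the half-axis, let $\omega\ge0$ be
non-decreasing. The estimate $\|w(\cdot,t)\|_{L^2}=O(e^{-\omega(t)})$ can be
achieved for all compactly supported states if
\begin{equation}\label{test}
\int_1^\infty\frac{\omega(t)}{t^{3/2}}\,dt<\infty,
\end{equation}
and for no non-zero one otherwise (Theorem \ref{half}). For the cone
$\Omega_\theta$, put
\begin{equation}\label{betastar}
\beta_*(\theta)=\begin{cases}
+\infty,& 0<\theta\le\pi/2,\\
\pi/(2\theta-\pi),& \pi/2<\theta<\pi,\\
1/2,& \pi\le\theta\le3\pi/2,\\
\pi/(2\theta-\pi),& 3\pi/2<\theta<2\pi.
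\end{cases}
\end{equation}
Our main result (Theorem \ref{main}) states that, in every dimension $n\ge2$, the
rate $\exp(-t^\beta)$ can be achieved for all compactly supported states if
$\beta<\beta_*(\theta)$, and for no non-zero one if $\beta>\beta_*(\theta)$. Thus
the decay can be superexponential in every cone narrower than a half-space. At
the half-space, the exponent jumps from $1$ to $1/2$. It stays constant up to the
opening $3\pi/2$ and then decreases to $1/3$. We do not decide the case
$\beta=\beta_*(\theta)$.

Sections \ref{not} and \ref{pre} contain definitions and auxiliary lemmas. In
Section \ref{sha}, the moment relations of \cite{FK} are read as an infinite chain
of integrators. We place its poles at a summable sequence of negative numbers, in
the spirit of low-gain design \cite{LSa}. This gives a feedback
$u=-\int_0^\infty\kappa w\,dx$, with an unbounded kernel $\kappa$, for each
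attainable rate. Condition \eqref{test} is the threshold familiar from the
Carleman and Krein tests for the Stieltjes moment problem \cite{Akh,Koo}.

In Sections \ref{snc} and \ref{swc}, we construct rapidly decaying fundamental
solutions in cones. Controlling the heat equation through a modified fundamental
solution is an idea of Littman \cite{Lit}, based on \cite{Jo}. For $\theta<\pi$,
our kernel is a contour integral of products of one-dimensional solutions taken at
two different complex times. For $\theta\ge\pi$, it comes from a moment problem
for caloric polynomials.

In Section \ref{opt}, we find two obstructions. The bound $\pi/(2\theta-\pi)$ is
due to the limited decay of harmonic functions in a cone (compare \cite{GM,Ru} for
backward uniqueness). The bound $1/2$ appears as soon as the cone contains a
half-space. Section \ref{exs} gives examples.

\section{Notation}\label{not}

We write $x=(x_1,x')$ and $e_1=(1,0,\dots,0)$. The open ball with centre $x$ and
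radius $r$ is $B(x,r)$. Positive constants $C$ and $c$ may change from line to
line. Complex powers have their principal values. The heat kernel is
\[
\Gamma_n(x,t)=(4\pi t)^{-n/2}\exp\Bigl(-\frac{x_1^2+\dots+x_n^2}{4t}\Bigr),
\qquad x\in\CC^n,\ \Re t>0,
\]
and $\Gamma_n(x,t)=0$ for real $t\le0$. Solutions to \eqref{eq} are called caloric.

The half-axis is regarded as $\Omega_\pi$ with $n=1$. One of the sets
$\Omega_\theta$ and $\R^n\setminus\Omega_\theta$ is a convex cone, which gives
\begin{equation}\label{shift}
\overline{\Omega}_\theta+B\bigl(re_1,r\sin(\theta/2)\bigr)\subset\Omega_\theta,
\qquad r>0.
\end{equation}
With an exponent $\beta>0$ we always associate $\gamma=2\beta/(1+\beta)$. Then
\begin{equation}\label{gam}
\max\{t^\beta,d^2/t\}\ge d^\gamma,\qquad t>0,\ d\ge0.
\end{equation}
For $\theta>\pi/2$, the numbers $\gamma-\pi/\theta$ and $\beta-\pi/(2\theta-\pi)$
have the same sign.

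Let $L^2_c(\Omega)$ be the set of $L^2$-functions with compact support in
$\Omega$. They are extended by zero to $\R^n$.

\begin{definition}
A \emph{trajectory} from $w^0\in L^2_c(\Omega)$ is a function
$w=\Gamma_n(\cdot,t)*w^0+z$, where $z$ is bounded and continuous on
$\Omega\times[0,\infty)$, caloric for $t>0$, and $z(\cdot,0)=0$.
\end{definition}

By the maximum principle, the solution to \eqref{eq}--\eqref{ic} with a bounded
control is a trajectory. The trajectories constructed below have bounded
continuous boundary values $u$. The negative results apply to all trajectories.

\begin{definition}
Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing. A state
$w^0\in L^2_c(\Omega)$ is \emph{$\omega$-stabilizable} if some trajectory from
$w^0$ satisfies
\[
\|w(\cdot,t)\|_{L^2(\Omega)}\le Ce^{-\omega(t)},\qquad t\ge1.
\]
It is \emph{stabilizable with order $\beta$} if this holds with
$\omega(t)=ct^\beta$ for some $c>0$.
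\end{definition}

\section{Preliminary}\label{pre}

Let $G\subset\R^n$ be open. A caloric function $K$ on $G\times(0,\infty)$ is
called a \emph{kernel of order $\beta$ on $G$} if $K-\Gamma_n$ is bounded,
$K-\Gamma_n\to0$ uniformly on $G$ as $t\to0^+$, and
$\|K(\cdot,t)\|_{L^2(G)}\le Ce^{-ct^\beta}$ for $t\ge1$. The real part of such a
kernel is again a kernel of order $\beta$.

\begin{lemma}\label{kern}
Let $w^0\in L^2_c(\Omega)$ and $\overline\Omega-\supp w^0\subset G$. If there is a
kernel $K$ of order $\beta$ on $G$, then $w^0$ is stabilizable with order $\beta$.
\end{lemma}

\begin{proof}
The function $w(x,t)=\int K(x-y,t)w^0(y)\,dy$ is a trajectory, and
$\|w(\cdot,t)\|_{L^2(\Omega)}\le\|K(\cdot,t)\|_{L^2(G)}\|w^0\|_{L^1}$.
\end{proof}

The next lemma is the first step in all our negative results.

\begin{lemma}\label{reg}
Let $\Omega$ be the half-axis or a cone $\Omega_\theta$, and let some non-zero
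state be $\omega$-stabilizable. Then there is a caloric function $w$ with
$0\ne w(\cdot,0)\in C_c^\infty(\Omega)$ such that $w$ and all its $x$-derivatives
are continuous on $\overline\Omega\times[0,\infty)$, and
\begin{equation}\label{reg1}
|w(x,t)|\le Ce^{-\omega(t)},\qquad
|\partial_x^\mu w(x,t)|\le C_\mu e^{-d(x)^2/(4nt)},\quad|\mu|\ge0.
\end{equation}
Here $d(x)=\dist(x,\partial\Omega\cup\supp w(\cdot,0))$. If $\omega(t)=ct^\beta$,
then also
\begin{equation}\label{reg2}
|w(x,t)|\le C\exp\bigl(-ct^\beta-c\,d(x)^\gamma\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde w$ be the given trajectory, and let $\phi_\eps$ be a mollifier
supported in $B(0,\eps)$. Put $w(x,t)=(\phi_\eps*\widetilde w)(x+re_1,t)$, choosing
first $r$ and then $\eps<r\sin(\theta/2)$ small. By \eqref{shift}, $w$ is defined
near $\overline\Omega$. It has the required smoothness and initial value, all its
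$x$-derivatives are bounded, and the first estimate in \eqref{reg1} holds.

Let $M=\sup|\partial_x^\mu w|$, $0<d<d(x)$ and $\lambda>0$. The caloric function
\[
2Me^{\lambda^2t-\lambda d/\sqrt n}\sum_{j=1}^n\cosh\lambda(y_j-x_j)
\]
is at least $M$ for $|y-x|=d$. By the maximum principle, it majorizes
$|\partial_x^\mu w(y,t)|$ for $y\in B(x,d)$. Taking $y=x$,
$\lambda=d/(2t\sqrt n)$ and $d\to d(x)$, we get the second estimate. Finally,
\eqref{reg2} follows from \eqref{reg1} and \eqref{gam}.
\end{proof}

We use the following classical fact \cite{Koo}. If $F\not\equiv0$ is holomorphic
and bounded on a closed half-plane $\Re s\ge s_0$, then
\begin{equation}\label{log}
\int_{-\infty}^\infty\frac{\ln|F(s_0+iy)|}{1+y^2}\,dy>-\infty.
\end{equation}

\begin{lemma}\label{PL}
Let $0<\vartheta\le\pi$, $0<\lambda\vartheta<\pi/2$ and $b>0$. If a polynomial $P$
satisfies $|P(s)|\le Me^{b|s|^\lambda}$ on the rays $\arg s=\pm\vartheta$, then
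$|P(s)|\le M\exp(b|s|^\lambda/\cos\lambda\vartheta)$ for $|\arg s|\le\vartheta$.
\end{lemma}

\begin{proof}
The function $P(s)\exp(-bs^\lambda/\cos\lambda\vartheta)$ is bounded by $M$ on the
sides of the sector and tends to zero at infinity. Apply the maximum principle.
\end{proof}

The last lemma is a quantitative case of the continuation of harmonic functions to
the harmonicity hull \cite{ACL}.

\begin{lemma}\label{axis}
Let $n\ge2$, $0<\vartheta<\theta/2<\pi$ and $r_0\ge0$. Let $H$ be harmonic in
$\Omega_\theta\cap\{|x|>r_0\}$. Then $h(s)=H(se_1)$ extends holomorphically to
$\{|s|>4r_0,\ |\arg s|<\vartheta\}$, and there
\[
|h(s)|\le C(n,\theta,\vartheta)\,
\sup\{|H(x)|\mid x\in\Omega_\theta,\ |s|/4<|x|<4|s|\}.
\]
\end{lemma}

\begin{proof}
It suffices to extend $h$ to $D_r=\{r/2<|s|<2r,\ |\arg s|<\vartheta\}$, $r>4r_0$,
and to bound it there by the supremum of $|H|$ on
$\mathcal A_r=\Omega_\theta\cap\{r/4<|x|<4r\}$. Indeed, these extensions agree on
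overlaps. By scaling, let $r=1$.

Fix $\vartheta'\in(\vartheta,\theta/2)$ and $\chi\in C_c^\infty(\mathcal A_1)$
equal to $1$ on $\Omega_{2\vartheta'}\cap\{1/3<|x|<3\}$. For $1/2<s<2$,
\[
h(s)=\int\mathcal E\bigl((s-\zeta_y)(s-\overline{\zeta_y})\bigr)\,
\Delta(\chi H)(y)\,dy,\qquad \zeta_y=y_1+i|y'|.
\]
Here $\mathcal E(|x|^2)$ is the fundamental solution of $\Delta$, so
$\mathcal E(q)$ is a multiple of $q^{1-n/2}$ or of $\ln q$. If
$y\in\supp\Delta(\chi H)$, then $\zeta_y$ and $\overline{\zeta_y}$ lie outside the
simply connected domain $\{1/3<|s|<3,\ |\arg s|<\vartheta'\}$. Hence
$\ln((s-\zeta_y)(s-\overline{\zeta_y}))$ continues holomorphically to this domain,
and it is bounded on $D_1$ uniformly in $y$. Interior gradient estimates give
$|\Delta(\chi H)|\le C\sup_{\mathcal A_1}|H|$, and the lemma follows.
\end{proof}

\section{Stabilizability on a half-axis}\label{sha}

In this section, $\Omega=(0,+\infty)$.

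\begin{theorem}\label{half}
Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing.
\begin{enumerate}
\item[\upshape(i)] If \eqref{test} holds, there is an odd entire function $\kappa$
such that, for each $w^0\in L^2_c(\Omega)$, the feedback
\begin{equation}\label{fb}
u(t)=-\int_0^\infty\kappa(x)w(x,t)\,dx
\end{equation}
determines a unique trajectory, and
$|u(t)|+\|w(\cdot,t)\|_{L^2}\le Ce^{-\omega(t)}$ for $t\ge1$. If $w^0$ and $L>0$
are given, $\kappa$ can be chosen so that also $|u(t)|\le L$ for all $t$.
\item[\upshape(ii)] If \eqref{test} fails, no non-zero state in $L^2_c(\Omega)$ is
$\omega$-stabilizable.
\end{enumerate}
\end{theorem}

If $u$ is locally bounded, the solution to \eqref{eq}--\eqref{ic} has Gaussian
decay in $x$, locally uniformly in $t$. Its moments
$y_j(t)=\int_0^\infty\frac{x^{2j+1}}{(2j+1)!}w(x,t)\,dx$ satisfy $y_0'=u$ and
$y_j'=y_{j-1}$. Therefore,
\begin{equation}\label{mom}
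y_j(t)=\sum_{l=0}^jy_l(0)\frac{t^{j-l}}{(j-l)!}
+\int_0^t\frac{(t-r)^j}{j!}u(r)\,dr,\qquad j\ge0.
\end{equation}
For $w^0=0$, these are the moment relations of \cite[Section 4]{FK}.

Let $\eps_j>0$, $j\ge1$, and $\sigma=\sum_j\eps_j\le1$. Define $c_m$, $\kappa$ and
$\Pi$ by
\begin{gather}
M(p)=\prod_{j=1}^\infty\Bigl(1+\frac{\eps_j}p\Bigr)=\sum_{m=0}^\infty c_mp^{-m},
\qquad\kappa(x)=\sum_{m=1}^\infty c_m\frac{x^{2m-1}}{(2m-1)!},\label{kap}\\
\Pi(t)=\prod_{j=1}^\infty\min\Bigl\{1,\frac2{\eps_j\sqrt t}\Bigr\}.\notag
\end{gather}
Note that $0<c_m\le1/m!$.

\begin{theorem}\label{gain}
Let $\kappa$ be given by \eqref{kap}, $w^0\in L^2_c(\Omega)$ and
$\supp w^0\subset(0,a]$. Then exactly one locally bounded control satisfies
\eqref{fb}. With $C$ depending only on $a$,
\[
\|u\|_{L^\infty(0,\infty)}\le C\sigma\|w^0\|_{L^1},\qquad
|u(t)|+\|w(\cdot,t)\|_{L^2}\le C\,\Pi(t)\|w^0\|_{L^1},\quad t\ge1.
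\]
\end{theorem}

\begin{proof}
Assume $\|w^0\|_{L^1}=1$, so that $|y_j(0)|\le a^{2j+1}/(2j+1)!$. Law \eqref{fb}
reads $u=-\sum_{m\ge1}c_my_{m-1}$. By \eqref{mom}, this is a convolution Volterra
equation of the second kind with continuous, exponentially bounded data. It has a
unique solution, which is exponentially bounded. Its Laplace transform satisfies
\[
M(p)\widehat u(p)=-\sum_{m\ge1}c_m\sum_{l<m}y_l(0)p^{l-m}=A(p)-M(p)B(p),
\]
where
\[
B(p)=\sum_{l\ge0}y_l(0)p^l=\int_0^a\frac{\sinh(x\sqrt p)}{\sqrt p}w^0(x)\,dx,
\qquad A(p)=\sum_{m,l\ge0}c_my_{l+m}(0)p^l.
\]
These are entire functions, and $|A(p)|\le a\cosh a\;e^{a\sqrt{|p|}}$. Put
$E=1/M=\prod_j p/(p+\eps_j)$. Then $\widehat u=EA-B$ is holomorphic outside
$[-\sigma,0]$ and vanishes at infinity. Moreover, $|E|\le1$ for $\Re p\ge0$, and
$|E|\le2$ for $|p|\ge2\sigma$. Hence
$u(t)=\frac1{2\pi i}\oint e^{pt}E(p)A(p)\,dp$, where the contour may be taken to
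be the boundary of the half-disc $\{|p|<2\sigma,\ \Re p<0\}$. This gives the first
estimate.

Solving $p\widehat w-\widehat w_{xx}=w^0$, $\widehat w(0,p)=\widehat u(p)$, we find
\[
\widehat w(x,p)=E(p)A(p)e^{-x\sqrt p}
-\int_x^\infty\frac{\sinh((y-x)\sqrt p)}{\sqrt p}\,w^0(y)\,dy.
\]
The Dirichlet Green function is bounded by $|p|^{-1/2}$. So
$\widehat w=O(|p|^{-1/2})$ as $p\to\infty$, $|\arg p|\le3\pi/4$, and the inversion
contour may be bent towards the rays $\arg p=\pm3\pi/4$. Both terms above are
$O(e^{a\sqrt{|p|}})$ for $|p|\ge2$. The second one is entire, so it contributes
nothing. Thus, for any $\tau>0$,
\begin{equation}\label{inv}
w(x,t)=\frac1{2\pi i}\int_{\mathcal L}e^{pt}E(p)A(p)e^{-x\sqrt p}\,dp,\qquad
\mathcal L=\partial\{\Re p<0,\ |\Im p|<\tau\}.
\end{equation}

Let $p=-\delta\pm i\tau$, $\delta\ge0$, and $\eps>0$. Then
\[
\Bigl|\frac p{p+\eps}\Bigr|^2=1+\frac{2\eps\delta-\eps^2}{|p+\eps|^2}
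\le1+\frac{2\eps\delta}{\tau^2},\qquad
\Bigl|\frac p{p+\eps}\Bigr|\le\frac\tau\eps\Bigl(1+\frac\delta\tau\Bigr)^2.
\]
The second inequality follows from $|p|\le\tau+\delta$ and
$\eps\le|p+\eps|+\delta\le|p+\eps|(1+\delta/\tau)$. Using the first one for
$\eps\le\tau$ and the second one for $\eps>\tau$, we get
\[
\Bigl|\frac p{p+\eps}\Bigr|\le\min\Bigl\{1,\frac\tau\eps\Bigr\}
e^{2\eps|\Re p|/\tau^2}.
\]
This is also true on the vertical part of $\mathcal L$. Choose $\tau=2/\sqrt t$.
Since $\sigma\le1$,
\[
|e^{pt}E(p)|\le\Pi(t)e^{-t|\Re p|/2},\qquad p\in\mathcal L.
\]
Finally, $|e^{-x\sqrt p}|\le1$ and
$\|e^{-x\sqrt p}\|_{L^2(0,\infty)}=(2\Re\sqrt p)^{-1/2}\le|p|^{1/4}|\Im p|^{-1/2}$.
The integral
\[
\int_{\mathcal L}e^{-t|\Re p|/2+a\sqrt{|p|}}
\bigl(1+|p|^{1/4}|\Im p|^{-1/2}\bigr)|dp|
\]
is bounded for $t\ge1$: the vertical part contributes $O(1)$, and the horizontal
parts contribute $O(t^{-3/4})$. Now \eqref{inv} gives the second estimate, the bound
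for $u$ being obtained as $x\to0^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
(i) Form a sequence $\{\eps_j\}$ by taking, for each $i\ge i_0$, the number
$6\cdot2^{-i}$ exactly $N_i=\lfloor\omega(4^{i+1})\rfloor+1$ times. By \eqref{test}
and monotonicity, $\sum_iN_i2^{-i}<\infty$. So $\sigma$ is as small as we wish if
$i_0$ is large. For $4^i\le t\le4^{i+1}$, $i\ge i_0$, we have
$\Pi(t)\le3^{-N_i}\le e^{-\omega(t)}$. Both assertions follow from Theorem
\ref{gain}.

(ii) Assume the contrary, and take $w$ from Lemma \ref{reg}, with
$\supp w(\cdot,0)\subset(0,a]$. Put $v(x,t)=w(x+a,t)$, $x\ge0$, and $g=v(0,\cdot)$.
By \eqref{reg1},
\[
|g(t)|\le Ce^{-\omega(t)},\qquad|v(x,T)|\le Ce^{-\omega(T)/2-x^2/(8T)}.
\]
Consider
\[
F(s)=\int_0^\infty\frac{g(t)}{(t+s^2)^2}\,dt,\qquad\Re s\ge1.
\]
For $t\ge0$, we have $|t+s^2|=|s+i\sqrt t|\,|s-i\sqrt t|\ge1$. Hence
$\int_0^\infty|t+s^2|^{-2}dt\le\pi$. Let $T=|s|^2/8$. The part of $F(s)$ coming from
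$t>T$ is $O(e^{-\omega(T)})$. For $t\le T$, we expand
\[
(t+s^2)^{-2}=\sum_{j\ge0}(j+1)(T-t)^j(T+s^2)^{-j-2},\qquad|T+s^2|\ge7T.
\]
Apply \eqref{mom} to $v$, whose initial value is zero, and use
$(j+1)!/(2j+1)!\le2^{-j}/j!$. Since $T\ge1/8$, we obtain
\[
\Bigl|\int_0^T\frac{g(t)\,dt}{(t+s^2)^2}\Bigr|
\le\frac1{(7T)^2}\int_0^\infty xe^{x^2/(14T)}|v(x,T)|\,dx\le Ce^{-\omega(T)/2}.
\]
Thus $|F(s)|\le C\exp(-\omega(|s|^2/8)/2)$. As \eqref{test} fails, \eqref{log}
forces $F\equiv0$. For real $s$, we have
$F(s)=\int_0^\infty pe^{-ps^2}\widehat g(p)\,dp$, so $g=0$ and $v=0$. By
analyticity in $x$, $w=0$. This is a contradiction.
\end{proof}

\section{Stabilizability in narrow cones}\label{snc}

\begin{theorem}\label{narrow}
Let $n\ge2$, $0<\theta<\pi$ and $0<\beta<\beta_*(\theta)$. Let $\Omega$ be any
domain contained in the wedge $\{|x_2|<x_1\tan(\theta/2)\}$, for instance
$\Omega_\theta$. Then each $w^0\in L^2_c(\Omega)$ is stabilizable with order
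$\beta$.
\end{theorem}

We first construct the kernel.

\begin{lemma}\label{hyp}
Let $0<b<1$, $\beta>1$ and $\beta\arcsin\frac{1-b}{1+b}<\frac\pi2$. For each $R>0$,
there is a kernel of order $\beta$ on $G_R=\{x\in\R^n\mid bx_2^2<x_1^2+R^2\}$.
\end{lemma}

\begin{proof}
In view of the scaling $K\mapsto\lambda^{-n}K(x/\lambda,t/\lambda^2)$, it suffices
to treat one small value of $R$. Let $n=2$ at first.

\emph{Step 1: a one-dimensional solution.} For $y\in\R$ and $s\in\CC\setminus\{0\}$,
put
\[
\Theta(y,s)=\sum_{k=0}^\infty\frac{(-1)^kk!}{(2k)!}\frac{y^{2k}}{s^{k+1}}
=\frac1s-\frac{y^2}{2s^2}\int_0^1e^{-(1-r^2)y^2/(4s)}dr.
\]
The two expressions agree because $\int_0^1(1-r^2)^jdr=4^j(j!)^2/(2j+1)!$. The first
one is the Tychonoff series \cite{Ty} of $1/s$, so $\Theta_s=\Theta_{yy}$. The second
one gives
\begin{equation}\label{Th}
|\Theta(y,s)|\le\Bigl(\frac1{|s|}+\frac{y^2}{2|s|^2}\Bigr)
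\exp\Bigl(\frac{y^2}4\max\Bigl\{0,-\Re\frac1s\Bigr\}\Bigr).
\end{equation}
For a positively oriented circle in $\Re\tau>0$ surrounding $t>0$, Cauchy's formula
yields
\begin{equation}\label{rep}
-\frac1{2\pi i}\oint\frac{\Theta(y,t-\tau)}{\sqrt{4\pi\tau}}\,d\tau
=\sum_{k=0}^\infty\frac{y^{2k}}{(2k)!}\,\partial_t^k\Gamma_1(0,t)=\Gamma_1(y,t).
\end{equation}

\emph{Step 2: the contours.} Fix $\alpha\in(0,b)$ with
$\beta\arcsin\frac{1-\alpha}{1+\alpha}<\frac\pi2$, and fix $\rho\in(\alpha/b,1)$. For
$0\le a<\alpha$ and $0<\eta<1$, let $D_a$ be the closed disc with the real diameter
$[1-\eta,\,1+(1-a)/\alpha]$. Then $D_a\subset D_0\subset\{\Re\zeta>0\}$. A real
M\"obius map takes a circle centred on $\R$ and avoiding its pole to another circle
centred on $\R$. Since $a(1+(1-a)/\alpha)<1$, this gives
\begin{equation}\label{disc}
\Re\frac1{1-a\zeta}\ge\frac1{1-a+a\eta},\quad\zeta\in D_a;\qquad
-\Re\frac1{1-\zeta}\le\frac\alpha{1-a},\quad\zeta\in\partial D_a.
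\end{equation}
As $a\to\alpha$ and $\eta\to0$, the disc $D_a$ tends to the disc with diameter
$[1,1/\alpha]$, on which $|\arg\zeta|\le\arcsin\frac{1-\alpha}{1+\alpha}$. So we can
fix $a_*\in(0,\alpha)$ and $\eta$ such that
\begin{equation}\label{choice}
D_{a_*}\subset\Bigl\{|\arg\zeta|<\frac\pi{2\beta}\Bigr\},\qquad
\frac1{1-a+a\eta}>\frac\rho{1-a}\quad\text{for }0\le a\le a_*.
\end{equation}

\emph{Step 3: two holomorphic cut-off functions.} Let
$S=\{\tau\ne0\mid|\arg\tau|\le\psi\}$, $\psi<\pi/2$, be a sector containing $D_0$,
and let $c_0=\cos\psi$. For $\Re\tau>0$ and $0<\delta<1$, put
\[
A(\tau)=a_*\exp\Bigl(-\frac1\tau-\frac{\tau^{-\delta}}\delta\Bigr),\qquad
\chi(\tau)=1-\frac{\int_0^\tau e^{-z^\beta-1/z}dz}{\int_0^\infty e^{-z^\beta-1/z}dz},
\]
with integration along rays. For $t>0$, we have $0<A(t)<a_*$, and $A(t)\to a_*$ as
$t\to\infty$. In $S$,
\[
|\tau A'(\tau)|\le\Bigl(\frac1{|\tau|}+|\tau|^{-\delta}\Bigr)
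\exp\Bigl(-\frac{c_0}{|\tau|}-\frac{c_0|\tau|^{-\delta}}\delta\Bigr)
\le e^{-1/\delta}+\frac{e^{-c_0/(e\delta)}+\delta}{c_0}.
\]
Here the term with $1/|\tau|$ is estimated separately for $|\tau|\ge e^{1/\delta}$
and for $|\tau|\le e^{1/\delta}$. Hence $A(t\zeta)-A(t)\to0$ as $\delta\to0$,
uniformly in $t>0$ and $\zeta\in D_0$. By \eqref{disc}, \eqref{choice} and
compactness, we can fix $\delta$ so that
\begin{equation}\label{slow}
|1-\zeta A(t\zeta)|\ge c,\qquad
\Re\frac1{1-\zeta A(t\zeta)}\ge\frac\rho{1-A(t)},\qquad t>0,\ \zeta\in D_{A(t)}.
\end{equation}
We also have, with some $c_1>0$,
\begin{align}
|A(t\zeta)|+|1-\chi(t\zeta)|&\le Ce^{-c_1/t},&&0<t\le1,\ \zeta\in D_0,\label{flat}\\
|\chi(t\zeta)|&\le Ce^{-ct^\beta},&&t>0,\ \zeta\in D_{A(t)}.\label{dec}
\end{align}
Estimate \eqref{flat} is immediate. For large $t$, \eqref{choice} shows that
$D_{A(t)}$ lies in a fixed closed subsector of $|\arg\tau|<\pi/(2\beta)$. There, by
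Cauchy's theorem, $\chi(\tau)$ is a constant multiple of the integral of
$e^{-z^\beta-1/z}$ along the ray from $\tau$ to infinity. This proves \eqref{dec}
for large $t$. For bounded $t$, its left-hand side is bounded.

\emph{Step 4: the kernel.} Put
\begin{equation}\label{K}
K(x,t)=-\frac1{2\pi i}\oint_{t\,\partial D_{A(t)}}
\frac{\chi(\tau)}{\sqrt{4\pi\tau}}\,
\Gamma_1\bigl(x_1,t-\tau A(\tau)\bigr)\,\Theta(x_2,t-\tau)\,d\tau.
\end{equation}
By \eqref{slow}, $\Re(t-\tau A(\tau))>0$ on the disc $tD_{A(t)}$. So $\tau=t$ is the
only singularity of the integrand in this disc, and the contour may be kept fixed
when $t$ varies slightly. For fixed $\tau$, the integrand is caloric. Therefore $K$
is caloric on $\R^2\times(0,\infty)$.

Take $\rho'\in(\alpha/b,\rho)$. For $x\in G_R$,
\[
\alpha x_2^2-\rho x_1^2
=\rho'(bx_2^2-x_1^2)-(\rho-\rho')x_1^2-(\rho'b-\alpha)x_2^2\le R^2-c|x|^2.
\]
On the contour, $|\tau|$, $|t-\tau|$ and $|t-\tau A(\tau)|$ are comparable to $t$.
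Put $C_1=1/(4-4a_*)$. From \eqref{Th}, \eqref{disc}, \eqref{slow} and \eqref{dec}, we
obtain, for $x\in G_R$ and $t>0$,
\begin{align}
|K(x,t)|&\le\frac Ct\Bigl(1+\frac{x_2^2}t\Bigr)
\exp\Bigl(-ct^\beta+\frac{\alpha x_2^2-\rho x_1^2}{4t(1-A(t))}\Bigr)\notag\\
&\le\frac Ct\exp\Bigl(-ct^\beta+\frac{C_1R^2-c|x|^2}t\Bigr).\label{K1}
\end{align}

By \eqref{rep}, $\Gamma_2(x,t)$ equals the integral \eqref{K}, over the same contour,
with $\chi(\tau)$ and $A(\tau)$ replaced by $1$ and $0$. Let $t$ be small. Since
$\rho<1$, we have $\Re(t/s)\ge\rho/(1-A(t))$ for all $s$ on the segment between $t$
and $t-\tau A(\tau)$. Integrating $\partial_s\Gamma_1(x_1,s)$ along this segment and
using \eqref{flat}, we get
\[
\bigl|\chi(\tau)\Gamma_1(x_1,t-\tau A(\tau))-\Gamma_1(x_1,t)\bigr|
\le\frac C{\sqrt t}\Bigl(1+\frac{x_1^2}t\Bigr)
\exp\Bigl(-\frac{c_1}t-\frac{\rho x_1^2}{4t(1-A(t))}\Bigr).
\]
As in \eqref{K1}, it follows that
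\begin{equation}\label{K2}
|K(x,t)-\Gamma_2(x,t)|\le\frac Ct\exp\frac{C_1R^2-c_1}t,\qquad x\in G_R,
\end{equation}
for small $t$. Choose $R$ with $C_1R^2<c_1$. Then \eqref{K1} and \eqref{K2} show that
$K$ is a kernel of order $\beta$ on $G_R$. For $n>2$, they show the same for
$K(x_1,x_2,t)\,\Gamma_{n-2}(x_3,\dots,x_n,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{narrow}]
Increasing $\theta$ and $\beta$ if necessary, we may assume $\theta\ge\pi/2$ and
$\beta>1$. For $b_0=\cot^2(\theta/2)$, we have
\[
\arcsin\frac{1-b_0}{1+b_0}=\arcsin(-\cos\theta)=\theta-\frac\pi2,
\qquad\beta\Bigl(\theta-\frac\pi2\Bigr)<\frac\pi2.
\]
So Lemma \ref{hyp} applies with some $b<b_0$. On $\overline\Omega-\supp w^0$, we have
$\sqrt{b_0}\,|x_2|\le|x_1|+C$. Hence this set lies in $G_R$ for large $R$, and Lemma
\ref{kern} completes the proof.
\end{proof}

\section{Stabilizability in wide cones}\label{swc}

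\begin{theorem}\label{wide}
Let $n\ge2$, $\pi\le\theta<2\pi$ and $0<\beta<\beta_*(\theta)$. Then each
$w^0\in L^2_c(\Omega_\theta)$ is stabilizable with order $\beta$.
\end{theorem}

The assumption on $\beta$ means that $\beta<1/2$ and $\gamma<\pi/\theta$. Each of
these inequalities is used once in the next lemma. Put
$\mathcal C=\R^n\setminus\Omega_\theta$. This is a closed convex circular cone with
axis $-e_1$ and opening $2\pi-\theta$. Let $\mathcal P$ be the space of polynomials
$\varphi(x,t)$ such that $\varphi_t+\Delta\varphi=0$.

\begin{lemma}\label{poly}
Under the assumptions of Theorem \ref{wide}, for each $R>0$ there is $C$ such that
\[
|\varphi(Re_1,0)|\le C\sup_{x\in\mathcal C,\ t\ge0}
|\varphi(x,t)|e^{-t^\beta-|x|^\gamma},\qquad\varphi\in\mathcal P.
\]
\end{lemma}

\begin{proof}
Let the supremum be at most $1$. The constants below do not depend on $\varphi$. Fix
$x\in\mathcal C$. As $\beta<1/2$, Lemma \ref{PL} with $\vartheta=\pi$ applies to
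$\varphi(x,-s)$ and gives
\[
|\varphi(x,t)|\le\exp(|x|^\gamma+C|t|^\beta),\qquad t\in\CC.
\]
With $\varphi_0=\varphi(\cdot,0)$, we have $\varphi=\sum_k(-t)^k\Delta^k\varphi_0/k!$.
By Cauchy's inequalities,
$|\Delta^k\varphi_0(x)|\le k!\,r^{-k}\exp(|x|^\gamma+Cr^\beta)$ for all $r>0$. The
polynomial
\[
H(x,y)=\sum_{k\ge0}\frac{(-1)^ky^{2k}}{(2k)!}\Delta^k\varphi_0(x)
\]
is harmonic in $\R^{n+1}$. Since $k!/(2k)!\le1/k!$, it satisfies
$|H(x,y)|\le\exp(|x|^\gamma+Cr^\beta+y^2/r)$. Taking $r=|y|^{2/(1+\beta)}$, we get
\[
|H(x,y)|\le\exp\bigl(C|(x,y)|^\gamma\bigr),\qquad(x,y)\in\mathcal C\times\R.
\]

The set $\mathcal C\times\R$ contains the circular cone in $\R^{n+1}$ with axis $-e_1$
and opening $2\pi-\theta$. As $\gamma<\pi/\theta$, we can fix
$\vartheta\in(\theta/2,\pi)$ with $\gamma\vartheta<\pi/2$. Apply Lemma \ref{axis} in
that cone, with $r_0=0$. It shows that the polynomial
$P(s)=H(se_1,0)=\varphi_0(se_1)$ satisfies $|P(s)|\le Ce^{C|s|^\gamma}$ for
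$|\arg(-s)|\le\pi-\vartheta$, in particular on the rays $\arg s=\pm\vartheta$. By
Lemma \ref{PL}, $|P(R)|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wide}]
By \eqref{shift} and Lemma \ref{kern}, it suffices to find a kernel of order $\beta$
on $G=\Omega_\theta-Re_1$ for each $R>0$.

The functions $\varphi e^{-t^\beta-|x|^\gamma}$, $\varphi\in\mathcal P$, belong to
$C_0(\mathcal C\times[0,\infty))$. Apply Lemma \ref{poly} at the point $(R+1)e_1$,
then the Hahn--Banach and Riesz theorems, and translate by $-(R+1)e_1$. We obtain a
measure $\nu$ on $(\mathcal C-(R+1)e_1)\times[0,\infty)$ such that
\begin{equation}\label{nu}
\int e^{s^\beta+|y|^\gamma}d|\nu|(y,s)<\infty,\qquad
\varphi(0,0)+\int\varphi\,d\nu=0,\quad\varphi\in\mathcal P.
\end{equation}
The translation changes the weight only by a bounded factor, since $\gamma<1$. Put
\[
K(x,t)=\Gamma_n(x,t)+\int\Gamma_n(x-y,t-s)\,d\nu(y,s).
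\]
By \eqref{shift}, $\dist(y,G)\ge\sin(\theta/2)$ on $\supp\nu$. Hence $K-\Gamma_n$ is
caloric and bounded on $G\times(0,\infty)$, and it tends to zero uniformly as
$t\to0^+$. For the same reason, $\|\Gamma_n(\cdot-y,t-s)\|_{L^2(G)}\le C$ on
$\supp\nu$. It remains to prove the decay of $K$.

Fix $t\ge1$, $x\in G$ and an integer $N\ge1$. Near $\lambda=0$, expand
\[
\Gamma_n(x-\lambda y,t-\lambda^2s)=\sum_{k=0}^\infty\lambda^kQ_k(y,s).
\]
The left-hand side is annihilated by $\partial_s+\Delta_y$, so $Q_k\in\mathcal P$. For
$(y,s)\in\supp\nu$, let
\[
\varrho=\max\bigl\{2\sqrt{s/t},\ |y|/\sqrt{Nt}\bigr\}.
\]
If $|\lambda|\le1/\varrho$, then $t'=t-\lambda^2s$ satisfies $|t'-t|\le t/4$. Hence
$\Re(1/t')\ge4/(5t)$, $|1/t'|\le4/(3t)$, and
\[
\Re\frac{\sum_j(x_j-\lambda y_j)^2}{t'}
\ge\frac{4|x|^2}{5t}-\frac4{3t}\bigl(2|x|\sqrt{Nt}+Nt\bigr)\ge\frac{|x|^2}{2t}-CN.
\]
Cauchy's inequalities now give $|Q_k(y,s)|\le C^N\Gamma_n(x,2t)\varrho^k$. For
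$\varrho\le1/2$, we sum the tail of the series at $\lambda=1$. For $\varrho>1/2$, we
estimate the first $N$ terms separately. In both cases,
\[
\Bigl|\Gamma_n(x-y,t-s)-\sum_{k<N}Q_k(y,s)\Bigr|
\le(2\varrho)^N\bigl(2C^N\Gamma_n(x,2t)+\Gamma_n(x-y,t-s)\bigr).
\]
Since $\sum_{k<N}Q_k(0,0)=\Gamma_n(x,t)$, \eqref{nu} shows that $K(x,t)$ is the
$\nu$-integral of the difference on the left. Therefore,
\[
\|K(\cdot,t)\|_{L^2(G)}\le C^N\int\varrho^Nd|\nu|.
\]
We have $s^{N/2}e^{-s^\beta}\le(CN)^{N/(2\beta)}$,
$|y|^Ne^{-|y|^\gamma}\le(CN)^{N/\gamma}$ and $1/\gamma-1/2=1/(2\beta)$. Hence
\[
\|K(\cdot,t)\|_{L^2(G)}\le\bigl(C_2N^{1/\beta}/t\bigr)^{N/2},
\]
with $C_2$ independent of $N$ and $t$. The choice
$N=\max\{1,\lfloor(t/(eC_2))^\beta\rfloor\}$ gives the bound $Ce^{-ct^\beta}$.
\end{proof}

\section{Optimal order of stabilizability}\label{opt}

\begin{theorem}\label{ob1}
Let $n\ge2$, $\pi/2<\theta<2\pi$ and $\beta>\pi/(2\theta-\pi)$. Then no non-zero
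state in $L^2_c(\Omega_\theta)$ is stabilizable with order $\beta$.
\end{theorem}

\begin{proof}
Assume the contrary. Take $w$ from Lemma \ref{reg}, and put
\[
W_{-1}=w(\cdot,0),\qquad W_k(x)=\int_0^\infty\frac{t^k}{k!}w(x,t)\,dt,\quad k\ge0.
\]
Then $-\Delta W_k=W_{k-1}$ in $\Omega_\theta$, and \eqref{reg2} gives
$|W_k(x)|\le C_ke^{-c\,d(x)^\gamma}$. Choose a compact set
$F=\overline\Omega_{\theta_0}\cap\{r_1\le|x|\le r_2\}$, with $\theta_0<\theta$ and
$r_1>0$, containing $\supp W_{-1}$. The set $\Omega_\theta\setminus F$ is connected. We
prove by induction that all $W_k$ vanish on it.

If $W_{k-1}$ vanishes there, then $W_k$ is harmonic there. Since $\gamma>\pi/\theta$,
we can fix $\vartheta$ and $\theta'$ with $\pi/(2\gamma)<\vartheta<\theta'/2<\theta/2$.
For $|y|<1$ and a large $r_0$ independent of $y$, the function $W_k(y+x)$ is harmonic
and $O(e^{-c|x|^\gamma})$ in $\Omega_{\theta'}\cap\{|x|>r_0\}$. By Lemma \ref{axis},
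$h(s)=W_k(y+se_1)$ is holomorphic and $O(e^{-c|s|^\gamma})$ for $|s|>4r_0$,
$|\arg s|<\vartheta$. So $h(s^{1/\gamma})$ is holomorphic and $O(e^{-c|s|})$ in a right
half-plane. By \eqref{log}, $h=0$. Thus $W_k$ vanishes on an open subset of
$\Omega_\theta\setminus F$, and hence on the whole of it.

Now $w(\cdot,0)=(-\Delta)^{k+1}W_k$ with compactly supported $W_k$, for each $k$.
Hence $w(\cdot,0)$ is orthogonal to all polynomials. It has compact support, so it is
zero. This is a contradiction.
\end{proof}

\begin{theorem}\label{ob2}
Let $n\ge2$, $\pi\le\theta<2\pi$ and $\beta>1/2$. Then no non-zero state in
$L^2_c(\Omega_\theta)$ is stabilizable with order $\beta$.
\end{theorem}

A trajectory need not be integrable along hyperplanes, so this does not follow
directly from Theorem \ref{half}.

\begin{proof}
Assume the contrary. Take $w$ from Lemma \ref{reg}, and let $w^0=w(\cdot,0)$ be
supported in $B(0,a)$. The cone $\Omega_\theta$ is a union of half-spaces
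$\{x\cdot e>0\}$. It suffices to show that $w^0$ vanishes in each of them. After a
rotation, let the half-space be $x_1>0$. There $d(x)\ge x_1-a$, so \eqref{reg2} gives
\begin{equation}\label{hs}
|w(x,t)|\le C\exp(-ct^\beta-cx_1^\gamma),\qquad x_1\ge0,
\end{equation}
where $\gamma>2/3$.

For $\xi\in\R$, let $f(t)=\cos(\xi\sqrt t)$. By Poisson's integral for Bessel
functions, or by comparing Taylor series,
\[
f^{(k)}(t)=(-1)^k\frac{k!\,\xi^{2k}}{(2k)!}\,
\frac{\int_0^1(1-r^2)^{k-1}\cos(r\xi\sqrt t)\,dr}{\int_0^1(1-r^2)^{k-1}dr},
\qquad k\ge1.
\]
Thus $|f^{(k)}(t)|\le k!\,\xi^{2k}/(2k)!$ for $t\ge0$. The function
\[
\varphi_\xi(x_1,t)=\sum_{k=0}^\infty(-1)^kf^{(k)}(t)\frac{x_1^{2k+1}}{(2k+1)!}
\]
is annihilated by $\partial_t+\partial_{x_1}^2$. At $x_1=0$, it vanishes and its
$x_1$-derivative equals $f$. For $x_1,t\ge0$,
\begin{equation}\label{phi}
|\varphi_\xi(x_1,t)|\le x_1\sum_{k=0}^\infty\frac{|\xi x_1|^{2k}}{(k!)^3}
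\le x_1\exp\bigl(3|\xi x_1|^{2/3}\bigr).
\end{equation}
Fix a polynomial $q(x')$. Put $m_q(x_1)=\int q(x')w^0(x_1,x')\,dx'$ and
\[
\Phi(\xi)=\int_0^a\varphi_\xi(x_1,0)m_q(x_1)\,dx_1
=\sum_{k=0}^\infty\frac{k!\,\xi^{2k}}{(2k)!\,(2k+1)!}\int_0^ax_1^{2k+1}m_q(x_1)\,dx_1.
\]
This is an entire function of order at most $2/3$. We claim that it grows at most
polynomially on $\R$.

Let $S\ge2a+1$. The polynomial $q_S=\sum_j(-S)^j\Delta^jq/j!$ satisfies
$\Gamma_{n-1}(\cdot,S)*q_S=q$. For $0\le t<S$, put
\[
\psi(\cdot,t)=\Gamma_{n-1}(\cdot,S-t)*\bigl(q_S\mathbf 1_{\{|x'|<S\}}\bigr),\qquad
v(x_1,t)=\int w(x_1,x',t)\psi(x',t)\,dx'.
\]
With constants $C$, $c$, $l$ independent of $S$, we have
\[
\|\psi(\cdot,t)\|_{L^1}\le CS^l,\qquad
|\psi(x',0)-q(x')|\le Ce^{-cS}\quad\text{for }|x'|\le a.
\]
The function $v$ solves $v_t=v_{x_1x_1}$ and extends continuously to $t=S$. By
\eqref{reg1}, $v$ and its derivatives have Gaussian decay in $x_1$. Integration by
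parts gives
\[
\int_0^\infty(v\varphi_\xi)(x_1,0)\,dx_1
=\int_0^\infty(v\varphi_\xi)(x_1,S)\,dx_1-\int_0^Sv(0,t)f(t)\,dt.
\]
Since $\gamma>2/3$, Young's inequality yields
$3|\xi x_1|^{2/3}\le cx_1^\gamma/2+C|\xi|^b$, where $b=2\gamma/(3\gamma-2)$ and $c$ is
the constant in \eqref{hs}. Using \eqref{hs}, \eqref{phi} and $|f|\le1$, we arrive at
\[
|\Phi(\xi)|\le Ce^{C|\xi|^{2/3}-cS}+CS^le^{C|\xi|^b-cS^\beta}+CS^l,\qquad\xi\in\R.
\]
For large $|\xi|$, take $S=|\xi|^{1+b/\beta}$. This proves the claim.

By the Phragm\'en--Lindel\"of principle in the upper and lower half-planes, an entire
function of order less than $1$ with polynomial growth on $\R$ is a polynomial. Hence
$\int_0^ax_1^{2k+1}m_q\,dx_1=0$ for all large $k$. The Weierstrass theorem in the
variable $x_1^2$ gives $m_q=0$ on $(0,a]$. As $q$ is arbitrary and $w^0$ has compact
support, $w^0=0$ for $x_1>0$.
\end{proof}

Theorems \ref{narrow}, \ref{wide}, \ref{ob1} and \ref{ob2} together give the main
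result.

\begin{theorem}\label{main}
Let $n\ge2$, $0<\theta<2\pi$, and let $\beta_*(\theta)$ be given by \eqref{betastar}.
\begin{enumerate}
\item[\upshape(i)] If $0<\beta<\beta_*(\theta)$, each state in $L^2_c(\Omega_\theta)$
is stabilizable with order $\beta$.
\item[\upshape(ii)] If $\beta>\beta_*(\theta)$, no non-zero state in
$L^2_c(\Omega_\theta)$ is stabilizable with order $\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both inequalities are strict, so the constant $c$ in the rate $e^{-ct^\beta}$ may be
taken equal to $1$. The theorem remains true, with the same proof, if the decay is
measured in $L^q(\Omega_\theta)$ for any $q\in[1,\infty]$. In particular, the controls
constructed in (i) decay uniformly with the same order as the state.
\end{remark}

\begin{corollary}
Let $\Omega\ne\R^n$ be a convex domain, $n\ge2$. If $\Omega$ is a half-space, no
non-zero state in $L^2_c(\Omega)$ is stabilizable with an order greater than $1/2$.
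Otherwise, there is $\beta>1$ such that all states in $L^2_c(\Omega)$ are stabilizable
with order $\beta$.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{ob2} with $\theta=\pi$. If $\Omega$ is not a
half-space, it has two supporting half-spaces with different normals. So it lies in a
wedge of opening less than $\pi$ or in a slab. For a wedge, apply Theorem
\ref{narrow}. Any slab $\{|x_2|\le h\}$ lies in $G_R$ for $R>h$, so in this case
Lemmas \ref{hyp} and \ref{kern} apply.
\end{proof}

\section{Examples}\label{exs}

\begin{example}
On the half-axis, let $\omega(t)=\sqrt t/(\ln t)^q$ for large $t$. By Theorem
\ref{half}, a non-zero compactly supported state is $\omega$-stabilizable iff $q>1$.
In particular, the rate $e^{-c\sqrt t}$ is not attainable for any $c>0$. Some
localization of the state is essential here: a state whose sine transform vanishes
near the origin decays exponentially with $u=0$.
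\end{example}

\begin{example}
Take $\eps_j=(\pi j)^{-2}$ in \eqref{kap}. Then $\sigma=1/6$ and
$M(p)=\sqrt p\,\sinh(1/\sqrt p)$, so the feedback is
\[
u(t)=-\int_0^\infty\sum_{m=1}^\infty\frac{x^{2m-1}}{(2m-1)!\,(2m+1)!}\,w(x,t)\,dx.
\]
The factors of $\Pi(t)$ with $j\le t^{1/4}/(\pi\sqrt6)$ do not exceed $1/3$. By Theorem
\ref{gain}, each compactly supported state decays in $L^2$ at least like
$\exp(-ct^{1/4})$. With $u=0$, a non-zero non-negative state of this kind decays only
like $t^{-3/4}$.
\end{example}

\begin{example}
In every dimension $n\ge2$, Theorem \ref{main} gives the following critical orders.
\[
\begin{array}{c|cccccccc}
\theta&90^\circ&120^\circ&135^\circ&170^\circ&180^\circ&270^\circ&300^\circ&315^\circ\\
\hline
\beta_*(\theta)&\infty&3&2&9/8&1/2&1/2&3/7&2/5
\end{array}
\]
\end{example}

\begin{thebibliography}{99}\small

\bibitem{Akh} N.I. Akhiezer, \emph{The Classical Moment Problem and Some Related
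Questions in Analysis}, Oliver and Boyd, Edinburgh, 1965.

\bibitem{AM} P. Alphonse and J. Martin, \emph{Stabilization and approximate
null-controllability for a large class of diffusive equations from thick control
supports}, ESAIM Control Optim. Calc. Var. \textbf{28} (2022), Paper 16.

\bibitem{ACL} N. Aronszajn, T.M. Creese, and L.J. Lipkin, \emph{Polyharmonic
Functions}, Clarendon Press, Oxford, 1983.

\bibitem{BO} L. Brandolese and T. Okabe, \emph{Annihilation of slowly-decaying terms
of Navier--Stokes flows by external forcing}, Nonlinearity \textbf{34} (2021),
1733--1757.

\bibitem{DE} J. Dard\'e and S. Ervedoza, \emph{Backward uniqueness results for some
parabolic equations in an infinite rod}, Math. Control Relat. Fields \textbf{9}
(2019), 673--696.

\bibitem{DZ} J. Duoandikoetxea and E. Zuazua, \emph{Moments, masses de Dirac et
d\'ecomposition de fonctions}, C. R. Acad. Sci. Paris S\'er. I \textbf{315} (1992),
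693--698.

\bibitem{EV} M. Egidi and I. Veseli\'c, \emph{Sharp geometric condition for
null-controllability of the heat equation on $\R^d$ and consistent estimates on the
control cost}, Arch. Math. \textbf{111} (2018), 85--99.

\bibitem{ESS} L. Escauriaza, G. Seregin, and V. \v Sver\'ak, \emph{Backward uniqueness
for the heat operator in half-space}, Algebra i Analiz \textbf{15} (2003), No.~1,
201--214.

\bibitem{FK} L. Fardigola and K. Khalina, \emph{Reachability and controllability
problems for the heat equation on a half-axis}, J. Math. Phys. Anal. Geom.
\textbf{15} (2019), 57--78; arXiv:1812.11208.

\bibitem{GM} V.P. Gurarii and V.I. Matsaev, \emph{Completeness of sequential
estimation plans for Wiener processes with drift, and some uniqueness theorems}, Zap.
Nauchn. Sem. LOMI \textbf{126} (1983), 69--72 (Russian).

\bibitem{HWW} S. Huang, G. Wang, and M. Wang, \emph{Characterizations of stabilizable
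sets for some parabolic equations in $\R^n$}, J. Differential Equations \textbf{272}
(2021), 255--288.

\bibitem{Jo} B.F. Jones, Jr., \emph{A fundamental solution for the heat equation which
is supported in a strip}, J. Math. Anal. Appl. \textbf{60} (1977), 314--324.

\bibitem{KO} K. Kalimeris and T. \"Ozsar\i, \emph{An elementary proof of the lack of
null controllability for the heat equation on the half line}, arXiv:1908.11579.

\bibitem{Koo} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University
Press, Cambridge, 1988.

\bibitem{LS} L. Li and V. \v Sver\'ak, \emph{Backward uniqueness for the heat equation
in cones}, Comm. Partial Differential Equations \textbf{37} (2012), 1414--1429.

\bibitem{LSa} Z. Lin and A. Saberi, \emph{Semi-global exponential stabilization of
linear systems subject to ``input saturation'' via linear feedbacks}, Systems Control
Lett. \textbf{21} (1993), 225--239.

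\bibitem{Lit} W. Littman, \emph{Boundary control theory for hyperbolic and parabolic
partial differential equations with constant coefficients}, Ann. Scuola Norm. Sup.
Pisa Cl. Sci. (4) \textbf{5} (1978), 567--580.

\bibitem{MZ1} S. Micu and E. Zuazua, \emph{On the lack of null-controllability of the
heat equation on the half-line}, Trans. Amer. Math. Soc. \textbf{353} (2001),
1635--1659.

\bibitem{MZ2} S. Micu and E. Zuazua, \emph{On the lack of null-controllability of the
heat equation on the half space}, Port. Math. \textbf{58} (2001), 1--24.

\bibitem{Ru} A. R\"uland, \emph{On the backward uniqueness property for the heat
equation in two-dimensional conical domains}, Manuscripta Math. \textbf{147} (2015),
415--436.

\bibitem{Ty} A. Tychonoff, \emph{Th\'eor\`emes d'unicit\'e pour l'\'equation de la
chaleur}, Mat. Sb. \textbf{42} (1935), 199--216.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang, and Y. Zhang, \emph{Observable set,
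observability, interpolation inequality and spectral inequality for the heat equation
in $\R^n$}, J. Math. Pures Appl. \textbf{126} (2019), 144--194.

\bibitem{WW} J. Wu and W. Wang, \emph{On backward uniqueness for the heat operator in
cones}, J. Differential Equations \textbf{258} (2015), 224--241.

\end{thebibliography}
\end{document}
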